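# A Short Convergence Proof for Asynchronous Stochastic Frank-Wolfe Algorithms in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free Frank-Wolfe algorithms avoid both projections and synchronization, but their iterates can leave the feasible set. Gu, Xian and Huang stated $O(1/\sqrt T)$ rates for two such algorithms, AsySFW and AsySVFW, on non-convex problems. We derive both rates, with the original constants, from a single four-term identity. The idea is to measure descent along a feasible running average of the solutions of the linear subproblems. The proof needs no Lyapunov function, no recursion over epochs and no variance estimate for delayed gradients. The original analysis takes for granted that all reads stay in a box around the feasible set, which can fail. We show that this premise is unnecessary when the product of delay and learning rate is at most $1/10$, and that the rates are false with no restriction at all.

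## 1 Introduction

Many learning problems have constraints, such as a trace-norm bound, over which linear minimization is much cheaper than projection. Frank-Wolfe algorithms exploit this, and on large datasets one would like to run them with sampled gradients on many cores. The problem of interest is

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal M\subset\mathbb R^d$ is compact and convex, and the $f_i$ are smooth but possibly non-convex.

The sequential theory is well developed. [Lacoste-Julien, 2016] treated exact gradients, and [Reddi *et al.*, 2016] treated stochastic and variance-reduced gradients. For variance reduction, the latter use a Lyapunov function with time-varying weights, telescoped within each epoch and then across epochs. [Nazykov *et al.*, 2024] cover many estimators through two coupled error recursions and a Lyapunov function.

Delays have also been studied. [Zhuo *et al.*, 2019] analyzed a master-worker method for convex problems, whose iterates remain feasible. [Sadiev *et al.*, 2026] and [Zmushko *et al.*, 2026] analyzed delayed Muon-type methods. The algorithms of [Gu *et al.*, 2019], which are our subject, allow inconsistent reads and infeasible iterates. Table 1 lists the closest analyses.

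| Reference | Stochastic | Inconsistent reads | Treatment of variance reduction |
|---|---|---|---|
| [Lacoste-Julien, 2016] | No | No | Not applicable |
| [Reddi *et al.*, 2016] | Yes | No | Lyapunov function, two-level telescoping |
| [Nazykov *et al.*, 2024] | Yes | No | Coupled recursions, Lyapunov function |
| [Gu *et al.*, 2019] | Yes | Yes | In an external appendix |
| This paper | Yes | Yes | Triangle inequality |

Table 1: Analyses of Frank-Wolfe algorithms for the non-convex problem (1).

We have not seen the external appendix of [Gu *et al.*, 2019], and we know of no other proof of their theorems. Our benchmark for simplicity is therefore the proof of [Reddi *et al.*, 2016], which covers only zero delay. From it we keep the standard use of the descent inequality and of the optimality of the linear subproblem's solution. Analyzing an auxiliary sequence is the idea of perturbed iterate analysis [Mania *et al.*, 2017]. Our sequence follows the recursion that the master executes in [Zhuo *et al.*, 2019], although here it is never computed.

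**Contributions.**

1. We prove both theorems of [Gu *et al.*, 2019], in their setting and with their constants, from one deterministic inequality. The gradient bound and the optimality of $x^*$ are used only at feasible points.
2. As a separate supplement, we remove their premise on the location of the reads for small learning rates. This also allows a smaller diameter in the bounds.

**Organization.** Section 2 recalls the algorithms and Section 3 states the results. Section 4 gives examples that explain the hypotheses, and Section 5 concludes. Appendix A is the complete short proof, and Appendix B is the supplement.

## 2 Asynchronous Stochastic Frank-Wolfe Algorithms

Both algorithms start from $x_0\in\mathcal M$ and use a learning rate $\gamma\in(0,1]$. In iteration $t=0,\dots,T-1$, a thread performs three steps without locks.

1. **Read:** copy the shared vector, obtaining $\widehat x_t$.
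2. **Compute:** draw a uniform mini-batch $\mathcal B_t$ of size $b$, with or without replacement. Form a gradient estimator $v_t$ and find $\widehat d_t\in\arg\min_{u\in\mathcal M}\langle u,v_t(\widehat x_t)\rangle$.
3. **Update:** add $\gamma(\widehat d_t-\widehat x_t)$ to the shared vector.

The ideal iterates, which include all earlier updates, are

$$x_{t+1}=x_t+\gamma(\widehat d_t-\widehat x_t).\tag{2}$$

### 2.1 AsySFW Algorithm

AsySFW uses the estimator

$$v_t(x)=\frac1b\sum_{i\in\mathcal B_t}\nabla f_i(x).$$

### 2.2 AsySVFW Algorithm

AsySVFW runs $S$ epochs of length $m$, so $T=Sm$. With the snapshot $\widetilde x_t=x_{m\lfloor t/m\rfloor}$, it uses

$$v_t(x)=\frac1b\sum_{i\in\mathcal B_t}\big(\nabla f_i(x)-\nabla f_i(\widetilde x_t)\big)+\nabla f(\widetilde x_t).$$

We keep a single counter, so our $x_{sm+k}$ is the $x_k^{s+1}$ of [Gu *et al.*, 2019].

### 2.3 Discussion

Iterations are numbered in the order in which their mini-batches are drawn, as in the "after read" labeling of [Leblond *et al.*, 2017]. A read then contains only updates with smaller indices, and $\mathcal B_t$ is uniform conditionally on $x_0,\dots,x_t$. This is the only probabilistic property we use.

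## 3 Convergence Analysis

We list the assumptions, explain how each difficulty is handled, and then state the rates.

### 3.1 Basic Assumptions and Notations

**Assumption 1 (Lipschitz smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

It follows that both estimators $v_t$ are $L$-Lipschitz, and that

$$f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac L2\|x-y\|^2.\tag{3}$$

[Gu *et al.*, 2019] display only (3) under this name. The usual two-sided meaning is needed, because their theorems fail under (3) alone (Example 2).

**Assumption 2 (Bounded gradients).** *$\|\nabla f_i(x)\|\le G$ for every $i$ and every $x\in\mathcal M$.*

**Assumption 3 (Atomic writes).** *No coordinate update is lost.*

**Assumption 4 (Bounded delay).** *The read $\widehat x_t$ misses only coordinates of the updates $t-\tau,\dots,t-1$.*

Formally, the last two assumptions mean that, for some diagonal $0/1$ matrices $B_{t,j}$,

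$$x_t-\widehat x_t=\sum_{j=\max(0,t-\tau)}^{t-1}B_{t,j}\,(x_{j+1}-x_j).\tag{4}$$

**Notations.**

- $\Omega$ is the smallest axis-parallel box containing $\mathcal M$, and $D$ is its Euclidean diameter.
- $x^*$ solves (1), and $h=f(x_0)-f(x^*)$. We exclude the trivial case $h=0$.
- $a_1=(2\tau+\frac12)LD^2+\tau GD$ and $a_2=a_1+LD^2$.

### 3.2 Difficulties of the Convergence Rate Analysis

**Convergence Criterion:** Stationarity is measured by the Frank-Wolfe gap

$$g(x)=\max_{u\in\mathcal M}\langle\nabla f(x),x-u\rangle .$$

**Infeasible Iterates:** Since $x_t$ may lie outside $\mathcal M$, we can use neither $\|\nabla f(x_t)\|\le G$ nor $f(x_T)\ge f(x^*)$. We therefore measure descent along

$$y_0=x_0,\qquad y_{t+1}=(1-\gamma)y_t+\gamma\widehat d_t,\tag{5}$$

which stays in $\mathcal M$ by convexity.

**Inconsistent Reads:** We measure the sampling error at the ideal iterate,

$$\xi_t=\|v_t(x_t)-\nabla f(x_t)\|.$$

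Passing from $v_t(x_t)$ to $v_t(\widehat x_t)$ is then a deterministic Lipschitz estimate.

**Location of the Reads:** [Gu *et al.*, 2019] assert that every read lies in $\Omega$. This covers $x_t$ as well, since $x_t$ is the read that misses nothing. Their setting is thus

> **(C1)** All $x_t$ and $\widehat x_t$ lie in $\Omega$.

This premise does not follow from Assumptions 1–4 (Example 1). We therefore also treat an alternative that can be checked before running the algorithm:

> **(C2)** $\tau\gamma\le 1/10$.

### 3.3 Convergence Rate Analysis

In both theorems, Assumptions 1–4 and **either** (C1) **or** (C2) are in force. The parameter $\beta>0$ is arbitrary, subject to the usual requirement $\gamma\le1$. The proofs are in the Appendix.

**Theorem 1 (AsySFW).** *If $b=T$ and $\gamma=\sqrt{h/(Ta_1\beta)}$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,g(x_t)\le\frac1{\sqrt T}\left(2GD+\sqrt{ha_1}\Big(\sqrt\beta+\frac1{\sqrt\beta}\Big)\right).$$

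**Theorem 2 (AsySVFW).** *If $b=m^2$ and $\gamma=\sqrt{h/(Ta_2\beta)}$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,g(x_t)\le\frac{\sqrt{ha_2}}{\sqrt T}\Big(\sqrt\beta+\frac1{\sqrt\beta}\Big).$$

**Remark 1.** These are the bounds (7) and (8) of [Gu *et al.*, 2019], with the same learning rates and batch sizes. For fixed $\beta$ and $\tau$, (C2) holds for all large $T$. Under the convention $\beta\ge 2h/(LD^2)$ of [Reddi *et al.*, 2016], we have $\tau\gamma\le\frac12\sqrt{\tau/T}$, so $T\ge25\tau$ suffices.

**Remark 2.** Under (C2), $D$ may be replaced throughout by the diameter of any Euclidean ball containing $\mathcal M$. For the trace-norm ball of radius $\rho$ in $\mathbb R^{d_1\times d_2}$, this reduces $D$ from $2\rho\sqrt{d_1d_2}$ to $2\rho$.

## 4 Examples

We made three points explicit: the premise (C1) or its substitute (C2), two-sided smoothness, and $\gamma\le1$. None of them can simply be dropped. In the examples $n=1$, so the two algorithms coincide. Any $\gamma$ can be obtained by choosing $\beta$, and for the corresponding $a\in\{a_1,a_2\}$,

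$$\sqrt{\frac{ha}{T}}\Big(\sqrt\beta+\frac1{\sqrt\beta}\Big)=\frac h{T\gamma}+a\gamma .\tag{6}$$

**Example 1 (Divergence).** Take $\mathcal M=[-1,1]$, $f(x)=x^2/2$, $x_0=1$, $\tau\ge2$, $m=\tau+1$ and $\gamma=3/m$. In each round, let $m$ threads read the same point $x$ and then write. The round maps $x$ to $-2x-3\operatorname{sign}x$, so $|x_{km}|\ge2^k$. Since $g(x)=x^2+|x|$, the average gap tends to infinity with $T$. By (6), both claimed bounds stay bounded.

**Example 2 (One-sided smoothness).** Let $T\ge16$ be a multiple of $m=4$. Take $\gamma=T^{-1/2}$, $\mathcal M=[\gamma-1,1]$ and $x_0=0$. Let $f'$ be continuous, equal to $x-\gamma/2$ for $x\le\gamma$, affine on $[\gamma,2\gamma]$, and equal to $-1$ afterwards. Then (3) holds with $L=1$, and we have $G=1$ and $h,D\le2$.

With $\tau=1$, the reads $x_0,x_0,x_1,x_3$ produce the feasible cycle $0,\gamma,2\gamma,\gamma,0$, which we repeat. Since $g(2\gamma)=1-2\gamma$ and $g\ge0$ on $\mathcal M$, the average gap is at least $1/8$. Both claimed bounds are $O(T^{-1/2})$.

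**Example 3 (Learning rate above one).** Let $f$ be linear, $\tau=0$ and $T=m=1$. Then $g(x_0)=h$. If $\gamma>1$, this exceeds the bound $h/\gamma+\frac32LD^2\gamma$ of Theorem 2 for small $L$.

## 5 Conclusion

A lock-free Frank-Wolfe run stays within $\tau\gamma D$ of a feasible sequence built from the same subproblem solutions. Measuring descent along that sequence gives the rates of AsySFW and AsySVFW together, and the two algorithms differ only in a final sampling estimate. We make no claim for runs that violate both (C1) and (C2). Example 1 shows that the threshold in (C2) is optimal up to an absolute constant.

## Appendix A: Proof of Theorems 1 and 2 under (C1)

Put $\delta=\tau\gamma D$.

**Step 1: Distances.** Each update has length at most $\gamma D$, so (4) gives $\|x_t-\widehat x_t\|\le\delta$. Subtracting (5) from (2) gives

$$x_{t+1}-y_{t+1}=(1-\gamma)(x_t-y_t)+\gamma(x_t-\widehat x_t).\tag{7}$$

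Hence $\|x_t-y_t\|\le\delta$ by induction.

**Step 2: The identity.** Let $u\in\mathcal M$ attain $g(x_t)$. The left column below is an identity, and the right column bounds each of its terms:

$$
\begin{array}{rl|l}
g(x_t)=&\langle\nabla f(y_t),\,y_t-\widehat d_t\rangle&\ \le\ \big(f(y_t)-f(y_{t+1})\big)/\gamma+\gamma LD^2/2\\[3pt]
+&\langle\nabla f(y_t),\,x_t-y_t\rangle&\ \le\ G\delta\\[3pt]
+&\langle\nabla f(x_t)-\nabla f(y_t),\,x_t-\widehat d_t\rangle&\ \le\ L\delta D\\[3pt]
+&\langle\nabla f(x_t),\,\widehat d_t-u\rangle&\ \le\ (\xi_t+L\delta)D.
\end{array}\tag{8}
$$

The first bound is (3), averaged over $i$ and applied to the step (5). The next two follow from Cauchy-Schwarz and Step 1. For the last, the choice of $\widehat d_t$ gives $\langle v_t(\widehat x_t),\widehat d_t-u\rangle\le0$. The term is therefore at most $\|\nabla f(x_t)-v_t(\widehat x_t)\|D$, and $v_t$ is $L$-Lipschitz.

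Note that $\gamma LD^2/2+G\delta+2L\delta D=a_1\gamma$. Averaging (8) over $t$ and using $f(y_T)\ge f(x^*)$, we obtain for every run

$$\frac1T\sum_{t<T}g(x_t)\le\frac h{T\gamma}+a_1\gamma+\frac DT\sum_{t<T}\xi_t .\tag{9}$$

**Step 3: Sampling.** For fixed vectors $z_1,\dots,z_n$ with mean $\bar z$,

$$\mathbb E\Big\|\frac1b\sum_{i\in\mathcal B_t}(z_i-\bar z)\Big\|\le\frac{\max_i\|z_i\|}{\sqrt b}.\tag{10}$$

Indeed, in the expected square each diagonal term is at most $\max_i\|z_i\|^2/b^2$. The cross terms are zero with replacement and non-positive without it, so Jensen's inequality gives (10). We apply it conditionally on $x_0,\dots,x_t$.

*AsySFW.* Take $z_i=\nabla f_i(x_t)$. Comparing with $y_t\in\mathcal M$ gives $\|z_i\|\le G+L\delta$. If $L\delta\le G$, then $\mathbb E\xi_t\le2G/\sqrt T$, and (9) and (6) give Theorem 1. If $L\delta>G$, then $g(x_t)\le\|\nabla f(x_t)\|D\le2L\delta D\le a_1\gamma$, and Theorem 1 follows directly from (6).

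*AsySVFW.* Take $z_i=\nabla f_i(x_t)-\nabla f_i(\widetilde x_t)$. Fewer than $m$ updates separate $x_t$ from $\widetilde x_t$, so $\|z_i\|\le Lm\gamma D$. As $b=m^2$, we get $\mathbb E\xi_t\le L\gamma D$. Since $a_2=a_1+LD^2$, (9) and (6) give Theorem 2. ∎

## Appendix B: Replacing (C1) by (C2)

Here we use only that $\mathcal M$ lies in a ball of diameter $D$, with center $c$. The ball circumscribed about $\Omega$ is one such ball, and the general case gives Remark 2. If $\tau=0$, then $\widehat x_t=x_t=y_t\in\mathcal M$ and Appendix A applies unchanged. So let $\tau\ge1$, which implies $\gamma\le1/10$.

**Lemma 1.** *Under (C2), for all $t<T$ and $u\in\mathcal M$,*

$$\|x_{t+1}-x_t\|\le\tfrac54\gamma D,\quad\|x_t-\widehat x_t\|\le\tfrac54\delta,\quad\|x_t-y_t\|\le\tfrac23\delta,\quad\|x_t-u\|\le\tfrac{16}{15}D.$$

*Proof.* Define

$$r_t=\widehat d_t-\widehat x_t,\qquad q_t=\widehat d_t-y_t,\qquad p_t=x_t-\widehat x_t,\qquad e_t=x_t-y_t,$$

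and set all four to zero for $t<0$. The weights $w_j=\gamma(1-\gamma)^{j-1}$, $j\ge1$, sum to one. By the definitions, (4) and (7),

$$r_t=q_t+p_t-e_t,\qquad\|p_t\|\le\gamma\sum_{j=1}^{\tau}\|r_{t-j}\|,\qquad e_t=\sum_{j\ge1}w_jp_{t-j}.\tag{11}$$

Let $N$ be either of the sequence norms

$$N_\infty(z)=\max_{t<T}\|z_t\|,\qquad N_2(z)=\max_{t\le T}\Big(\sum_{j\ge1}w_j\|z_{t-j}\|^2\Big)^{1/2}.$$

Both are monotone in the lengths $\|z_t\|$, and neither increases when a sequence is delayed. So (11) gives $N(e)\le N(p)\le\tau\gamma N(r)$, and then $N(r)\le N(q)+\frac15N(r)$. Thus

$$N(r)\le\tfrac54N(q),\qquad N(p)\le\tfrac54\tau\gamma N(q).\tag{12}$$

Since $N_\infty(q)\le D$, the first two claims follow.

For the third, apply the classical variance identity for a convex combination to (5):

$$\|y_{t+1}-c\|^2=(1-\gamma)\|y_t-c\|^2+\gamma\|\widehat d_t-c\|^2-\gamma(1-\gamma)\|q_t\|^2 .$$

Unrolling it, with $y_0$ and all $\widehat d_t$ within $D/2$ of $c$, gives

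$$0\le\|y_t-c\|^2\le\frac{D^2}4-(1-\gamma)\sum_{j\ge1}w_j\|q_{t-j}\|^2 .$$

Hence $N_2(q)\le D/\sqrt{3.6}\le\frac8{15}D$. By Jensen's inequality, (11) and (12), $\|e_t\|\le N_2(p)\le\frac23\delta$. Finally, $\|x_t-u\|\le\|e_t\|+D\le\frac{16}{15}D$, because $\delta\le D/10$. ∎

We now substitute Lemma 1 at the three places where Appendix A relied on (C1).

1. In (8), the first two bounds are unchanged. The last two terms sum to at most
$$\Big(\tfrac23\cdot\tfrac{16}{15}+\tfrac54\Big)L\delta D+D\xi_t=\tfrac{353}{180}L\delta D+D\xi_t\le2L\delta D+D\xi_t,$$
so (9) still holds.
2. For AsySFW, $\|z_i\|\le G+\frac23L\delta$. The case $L\delta\le G$ is unchanged. Otherwise $g(x_t)\le\frac53L\delta\cdot\frac{16}{15}D\le2L\delta D$, as before.
3. For AsySVFW, let $k=t\bmod m$. Then $\|z_i\|\le\frac54Lk\gamma D$, so $\mathbb E\xi_t\le\frac54L\gamma D\,k/m$. The average of $k/m$ is below $1/2$, so the average of $\mathbb E\xi_t$ is at most $L\gamma D$, as required in (9).

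This proves Theorems 1 and 2 under (C2). ∎
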